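# Attribute noise robust classification beyond origin passing classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear classification when all binary attributes of a training point are flipped together with an unknown probability $p<1/2$ (Sy-De noise). Petety, Tripathi and Hemachandra proved that squared loss is robust to this noise for origin passing classifiers. We remove that restriction. After a normalization computed from the noisy distribution alone, every loss becomes Sy-De robust. For squared loss the normalized risk is still a convex quadratic, and their theorem is the case of zero intercept.

We then determine the finite sample cost of the noise on separable data, up to logarithmic factors. For $n$ attributes, $m\le 2^{n-2}$ points and fixed $p>0$, the optimal clean risk has order $(n/m)^{1/2}$ if the output must be linear, and $(n/m)^{2/3}$ otherwise. For origin passing targets the known order is $n/m$. Our bounds are also sharp in $p$, and our learning rules do not use $p$.

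## 1 Introduction

A training set can be unreliable in its attributes even when its labels are correct. For binary attributes, a common fault may reverse all readings of a data point at once. Petety, Tripathi and Hemachandra (2020) call this symmetric dependent (Sy-De) noise. Their main result, Theorem 1 of their paper, is that squared loss is robust to it for origin passing linear classifiers. That result concerns the population risk, and they attribute the loss of accuracy in their experiments to finite samples.

For an origin passing classifier, negating the attributes has the same effect on the margin as negating the label. The theory of label noise therefore applies. It supplies robust losses (Manwani and Sastry 2013; Ghosh, Manwani and Sastry 2015; van Rooyen, Menon and Williamson 2015) and optimal rates (Simon 1996; Massart and Nédélec 2006). An intercept breaks this equivalence. Appending a constant attribute does not restore it, since the noise does not flip that attribute.

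When the noise is known, one can correct the loss (Natarajan et al. 2013; van Rooyen and Williamson 2015; Iacovissi, Lu and Williamson 2026). Uniform convergence then gives a rate of order $m^{-1/2}$. We know of no earlier Sy-De result that allows an intercept and an unknown noise rate.

Our contributions are a robust scheme for arbitrary intercepts and losses (Theorem 1), and matching upper and lower bounds for finite samples (Theorems 2 and 3). The bounds show that an intercept makes Sy-De noise polynomially harder than label noise. They also show that no rule with linear output is optimal, whatever its loss.

## 2 Problem description

Let $D$ be a distribution of $(\mathbf X,Y)$ on $\{-1,1\}^n\times\{-1,1\}$. Under **Sy-De noise** of rate $p\in[0,1/2)$, the vector $\mathbf X$ is replaced by $-\mathbf X$ with probability $p$, independently of $(\mathbf X,Y)$. We write $\tilde D$ for the corrupted distribution, $\tilde S\sim\tilde D^m$ for the sample, and
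$$\rho=1-2p.$$

The clean risk of a classifier $h$ is $R_D(h)=D(h(\mathbf X)\ne Y)$. A real function $f$ classifies by its sign, with $\operatorname{sign}0=1$. The class $\mathcal H_{lin}$ consists of the classifiers given by $f(\mathbf x)=\boldsymbol\beta^T\mathbf x+c$, with $\boldsymbol\beta$ and $c$ unconstrained. Those with $c=0$ are origin passing. We call $D$ **separable** if $R_D(h^*)=0$ for some $h^*\in\mathcal H_{lin}$. For a real valued loss $l$ and a distribution $Q$, let $R_{Q,l}(f)=E_Q[l(f(\mathbf X),Y)]$.

**Definition 1** (Petety et al. 2020). A scheme $A$ that maps distributions to classifiers is *Sy-De robust* if $R_D(A(\tilde D))=R_D(A(D))$ for all $D$ and all $p<1/2$.

## 3 Attribute noise robust loss functions

We begin with a counter example showing that plain risk minimization fails once an intercept is allowed. It is Example 1 of Petety et al., which they use for 0-1 loss, with general parameters. Proofs and details are in the Supplementary material.

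**Example 1.** Let $(x,y)$ be $(1,1)$ with probability $1-\gamma$ and $(-1,-1)$ with probability $\gamma$, where $0<\gamma<p$. For squared loss, the clean minimizer has clean risk $0$ and the corrupted minimizer has clean risk $\gamma$. The same holds for every classification calibrated loss whose minimizers exist.

To repair this, split the risk into its even and odd parts:
$$R^{e}_Q(f)=\tfrac12E_Q[l(f(\mathbf X),Y)+l(f(-\mathbf X),Y)],\qquad R^{o}_Q(f)=R_{Q,l}(f)-R^e_Q(f).$$
Define
$$r(Q)=\max_{y=\pm1}\ \max_{\mathbf w\in\mathbb R^n}\Big\{E_Q[\mathbf 1_{Y=y}\,\mathbf w^T\mathbf X]\ :\ E_Q[\mathbf 1_{Y=y}\,|\mathbf w^T\mathbf X|]\le1\Big\}.$$
This number lies in $[0,1]$ and is found by solving two linear programs. The **normalized risk** is
$$N_Q(f)=R^e_Q(f)+R^o_Q(f)/r(Q),$$
where the second term is omitted if $r(Q)=0$.

**Theorem 1.** *Let $l$ be any loss, $D$ any distribution and $p<1/2$.*

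*(a) We have $N_{\tilde D}=N_D$. Hence minimizing the normalized risk over any class, with a fixed rule for ties, is Sy-De robust.*

*(b) If $r(D)=1$, then $N_{\tilde D}=R_{D,l}$, so the scheme returns a minimizer of the clean $l$-risk. This condition holds for every separable $D$ in which both labels occur.*

*(c) For squared loss and every $Q$, the function $N_Q$ is a nonnegative convex quadratic in $(\boldsymbol\beta,c)$. Its minimizers therefore solve a linear system. Under the restriction $c=0$, they are the ordinary least squares minimizers multiplied by a positive constant.*

**Remark 1.** Parts (a) and (c) with $c=0$ give Theorem 1 of Petety et al. The even and odd split follows Patrini et al. (2016), who use it for label noise. Reading a noise rate from an extremal ratio is the idea of Blanchard, Lee and Scott (2010) and Scott, Blanchard and Handy (2013).

By part (b) with 0-1 loss, Sy-De noise costs nothing on separable populations. This is false for **Asy-In noise**, in which the attributes flip independently with their own unknown rates. The next example follows Goldman and Sloan (1995).

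**Example 2.** Let $n=2$, let $Y$ be uniform and let $0<\gamma<1/2$. Under $D_1$, let $X_1=Y$ and let $X_2$ be $Y$ flipped with probability $\gamma$. Under $D_2$, exchange the attributes. Both distributions are separable, and Asy-In noise can make them identical. Any scheme then has clean risk at least $\gamma/2$ on one of them.

## 4 Robustness with finite samples

We now ask how fast the clean risk can approach zero. The upper bounds hold for every class of finite VC dimension $v$. For $\mathcal H_{lin}$ we have $v=n+1$.

**Theorem 2.** *Let $\mathcal H$ be a class of classifiers on $\{-1,1\}^n$ with VC dimension $v$. For $\delta\in(0,1)$, put*
$$L=v\ln(4m+1)+\ln(16m/\delta).$$
*There are two rules, using only $\mathcal H$, $\delta$ and $\tilde S$, that output classifiers $\hat h\in\mathcal H$ and $\hat g$ with the following property. If $p<1/2$ and $R_D(h^*)=0$ for some $h^*\in\mathcal H$, then with probability at least $1-\delta$,*
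$$R_D(\hat h)\le C\left[\frac{L}{m\rho^2}+\Big(\frac{pL}{m\rho^2}\Big)^{1/2}\right],\qquad R_D(\hat g)\le C\left[\frac{L}{m\rho^2}+\Big(\frac{pL^2}{m^2\rho^2}\Big)^{1/3}\right].$$
*Here $C$ is an absolute constant.*

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for $n\ge3$, $m\ge1$ and $p<1/2$. For any learning rule, which may be randomized and may know $p$, some separable $D$ makes its expected clean risk at least $c_0\min\{1,\varepsilon\}$, where we may take:*

*(a) $\varepsilon=\dfrac{n}{m\rho^2}$, for every rule;*

*(b) $\varepsilon=\Big(\dfrac{pn}{m\rho^2}\Big)^{1/2}$, if the output of the rule lies in $\mathcal H_{lin}$;*

*(c) $\varepsilon=\Big(\dfrac{pn^2}{m^2\rho^2\ln^2(2m)}\Big)^{1/3}$, for every rule, provided $m\le2^{n-2}$.*

Part (a) is the classical label noise bound, included for completeness. Taking $\delta=1/(2m)$ in Theorem 2 gives the last two rows of the table below. Entries are truncated at $1$ and hold up to factors polylogarithmic in $m$. The last row assumes $m\le 2^{n-2}$.

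| Target | Output | Minimax clean risk |
|---|---|---|
| Origin passing (known) | Linear or arbitrary | $\frac{n}{m\rho^2}$ |
| With intercept | Linear | $\frac{n}{m\rho^2}+\big(\frac{pn}{m\rho^2}\big)^{1/2}$ |
| With intercept | Arbitrary | $\frac{n}{m\rho^2}+\big(\frac{pn^2}{m^2\rho^2}\big)^{1/3}$ |

**Remark 2.** The exponent $2/3$ arises as follows, for fixed $p$. Where $h(\mathbf x)=h(-\mathbf x)$, the classifier $h$ can be tested without noise. The second rule covers the sample greedily by $T$ such regions, at a generalization cost of order $TL/m$. On the remaining points, the noise costs order $\sqrt{L/(mT)}$. These costs balance at $T=(m/L)^{1/3}$. Goldwasser et al. (2020) and Lee, Mehrotra and Zampetakis (2026) also remove regions iteratively, for selective classification and for learning from positive examples.

**Remark 3.** For $\mathcal H_{lin}$, the first rule also estimates the normalizer $r(\tilde D)=\rho$ of Theorem 1. On the event of Theorem 2, its error is at most $8\sqrt{pL/m_0}+8L/m_0$, where $m_0\ge1$ is the number of sample points with the rarer label.

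## 5 Looking forward

The rules of Theorem 2 search over $\mathcal H$, and we do not claim that they run in polynomial time. It is open whether an efficient rule attains the exponent $2/3$. We have also not determined the exact logarithmic factors, or the rate for arbitrary outputs when $m>2^{n-2}$. For Asy-In noise, Example 2 shows that any analogue needs further assumptions on the rates or on $D$.

# Supplementary material

## A Proofs

### A.1 Proof of Theorem 1

(a) The noise preserves the expectation of any function that is even in $\mathbf x$. It multiplies the expectation of any odd function by $\rho$. Thus $R^e_{\tilde D}=R^e_D$ and $R^o_{\tilde D}=\rho R^o_D$. In the definition of $r$, the constraint is even and the objective is odd, so $r(\tilde D)=\rho\,r(D)$. Hence $N_{\tilde D}=N_D$, including when $r(D)=0$.

(b) If $r(D)=1$, then $N_D=R^e_D+R^o_D=R_{D,l}$. Now let $(\boldsymbol\beta,c)$ separate $D$. If $c\ge0$, then $-\boldsymbol\beta^T\mathbf X>0$ on the negative class. If $c<0$, then $\boldsymbol\beta^T\mathbf X>0$ on the positive class. In either case some $\mathbf w$ satisfies $\mathbf w^T\mathbf X=|\mathbf w^T\mathbf X|>0$ on a class of positive probability. Rescaling $\mathbf w$ gives $r(D)=1$.

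(c) Write $r=r(Q)$. For squared loss,
$$R^e_Q=E_Q[(Y-c)^2+(\boldsymbol\beta^T\mathbf X)^2],\qquad R^o_Q=-2E_Q[(Y-c)\boldsymbol\beta^T\mathbf X].$$
The definition of $r$ gives $|E_Q[\mathbf 1_{Y=y}\boldsymbol\beta^T\mathbf X]|\le rE_Q[\mathbf 1_{Y=y}|\boldsymbol\beta^T\mathbf X|]$. Multiplying by $2|y-c|$ and summing over $y$, we get
$$|R^o_Q|\le 2rE_Q\big[|Y-c|\,|\boldsymbol\beta^T\mathbf X|\big].$$
If $r=0$, this shows that $N_Q=R_{Q,l}$, and all claims follow. Otherwise
$$N_Q\ge E_Q\big[(|Y-c|-|\boldsymbol\beta^T\mathbf X|)^2\big]\ge0.$$
A quadratic that is bounded below is convex and attains its minimum. Finally,
$$N_Q(\boldsymbol\beta/r,0)-1=\big(R_{Q,l}(\boldsymbol\beta,0)-1\big)/r^2,$$
which proves the claim for $c=0$. ∎

### A.2 Proof of Theorem 2

Write $\tilde{\mathbf x}_i=(-1)^{\xi_i}\mathbf x_i$. Here $(\mathbf x_i,y_i)_{i\le m}$ is the clean sample, and the $\xi_i$ are independent Bernoulli($p$) variables, independent of it. For a classifier $h$, let
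$$O(h)=\{\mathbf x:h(-\mathbf x)\ne h(\mathbf x)\},\qquad I(h)=\{i:\tilde{\mathbf x}_i\in O(h)\},\qquad b_i(h)=\mathbf 1_{h(\tilde{\mathbf x}_i)\ne y_i}.$$
Call $h\in\mathcal H$ **admissible** if $b_i(h)=0$ for all $i\notin I(h)$. Since $O(h)=-O(h)$, neither $I(h)$ nor admissibility depends on the $\xi_i$. The target $h^*$ is admissible almost surely.

For $G\subseteq[m]$, put
$$s_G(h)=|G\cap I(h)|,\qquad B_G(h)=\sum_{i\in G}b_i(h),\qquad W_G(h)=|\{i\in G:h(\mathbf x_i)\ne y_i\}|.$$
We omit $G$ when $G=[m]$. The first two quantities can be computed from $\tilde S$.

**First rule.** Let $\hat h$ minimize
$$\frac{\big(\sqrt{B(h)}-\sqrt L\big)_+^2}{s(h)}$$
over admissible $h$, with $0/0=0$. Let $q$ be the minimum value, and let $\hat s=s(\hat h)$.

**Second rule.**

1. Set $G_0=[m]$. For $t\ge1$, choose an admissible $h_t$ maximizing $|G_{t-1}\setminus I(h_t)|$, and set $G_t=G_{t-1}\cap I(h_t)$. Break ties by a fixed order on the finite set $\mathcal H$.
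2. If $q\ge1/2$, set $T=1$. Otherwise set
$$T=\max\left\{1,\left\lceil\Big(\frac{q\hat s}{L(1-2q)^2}\Big)^{1/3}\right\rceil\right\}.$$
3. Choose an admissible $h'$ minimizing $B_{G_T}(h)-q\,s_{G_T}(h)$.
4. Let $\hat g(\mathbf x)=h_t(\mathbf x)$ for the first $t\le T$ with $\mathbf x\notin O(h_t)$. If there is no such $t$, let $\hat g(\mathbf x)=h'(\mathbf x)$.

**Step 1: concentration over the noise.** Condition on the clean sample. This fixes the admissible classifiers and the whole chain $G_0\supseteq G_1\supseteq\cdots$, which has at most $m+1$ distinct members. By Sauer's lemma, $\mathcal H$ has at most $M=(2m+1)^v$ restrictions to the points $\pm\mathbf x_i$.

Let $h$ be admissible. All its errors on the clean sample lie in $I(h)$. For $i\in I(h)$, the variable $b_i(h)$ equals $\xi_i$ if $h(\mathbf x_i)=y_i$, and $1-\xi_i$ otherwise. So for fixed $G$, the count $B_G(h)$ is a sum of independent Bernoulli variables with mean $p\,s_G(h)+\rho W_G(h)$.

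For such a sum with mean $\mu>0$, the Chernoff bound for the tail beyond $t$, on either side of $\mu$, is $\exp(-[t\ln(t/\mu)-t+\mu])$. Applying $\ln a\le a-1$ with $a=\sqrt{\mu/t}$ shows that the bracket is at least $(\sqrt t-\sqrt\mu)^2$. If $\mu=0$, the sum vanishes. Hence, except with probability $2Me^{-L}$, every admissible $h$ satisfies
$$\Big|\sqrt{B(h)}-\sqrt{p\,s(h)+\rho W(h)}\Big|\le\sqrt L.\tag{1}$$

Next consider the independent variables $b_i(h)-b_i(h^*)$. Each lies within $2$ of its mean. There are three cases.

- On $I(h)\triangle I(h^*)$, the variance is at most $p$.
- On $I(h)\cap I(h^*)$, the variable is zero unless $h(\mathbf x_i)\ne y_i$. In that case it equals $1-2\xi_i$ and has variance at most $4p$.
- Elsewhere it is zero.

The sum over $G$ therefore has variance at most
$$V=p\big(|G\cap(I(h)\triangle I(h^*))|+4W_G(h)\big).$$
By Bernstein's inequality, except with probability $(m+1)Me^{-L}$, every admissible $h$ and every $G$ in the chain satisfy
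$$B_G(h)-B_G(h^*)\ge p\big(s_G(h)-s_G(h^*)\big)+\rho W_G(h)-\sqrt{2VL}-2L.\tag{2}$$
The two failure probabilities add up to $(m+3)Me^{-L}\le\delta/2$.

**Step 2: generalization.** We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). Suppose a class has at most $\Pi$ restrictions to any $2m$ points. Then, with probability at least $1-\delta'$, all its members satisfy
$$R_D(g)-\frac{W(g)}m\le2\sqrt{\frac{R_D(g)\ln(4\Pi/\delta')}{m}}.$$
This implies $mR_D(g)\le2W(g)+4\ln(4\Pi/\delta')$.

Let $\mathcal F_k$ be the class of all lists of the form in item 4 built from $k$ members of $\mathcal H$. Thus $\mathcal F_1=\mathcal H$ and $\hat g\in\mathcal F_{T+1}$. The values of a list on $2m$ points are determined by the values of its members on those points and their negatives. So we may take $\Pi=(4m+1)^{vk}$.

Choose $\delta'=2^{-k-1}\delta$ and take a union bound over $k\ge1$. Except with probability $\delta/2$,
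$$mR_D(g)\le 2W(g)+4kL\qquad\text{for all }k\ge1\text{ and }g\in\mathcal F_k.\tag{3}$$
From now on, assume that (1), (2) and (3) hold.

**Step 3: the first rule.** Since $W(h^*)=0$, inequality (1) for $h^*$ gives $q\le p$. For $\hat h$ it gives
$$\sqrt{p\hat s+\rho W(\hat h)}\le\sqrt{B(\hat h)}+\sqrt L\le\sqrt{q\hat s}+2\sqrt L.$$
Squaring, we obtain
$$(p-q)\hat s+\rho W(\hat h)\le4\sqrt{p\hat sL}+4L.\tag{4}$$
Both terms on the left are nonnegative, and $\hat s\le m$. The bound on $R_D(\hat h)$ follows from (3) with $k=1$.

**Step 4: the second rule.** Put $G=G_T$ and $\Delta=|G_T|-|G_{T+1}|$. By the greedy choice, $\Delta$ is the maximum of $|G\setminus I(h)|$ over admissible $h$. Hence every admissible $h$ satisfies
$$|s_G(h)-s_G(h^*)|\le\Delta,\qquad |G\cap(I(h)\triangle I(h^*))|\le2\Delta.$$
The decrements $|G_t|-|G_{t+1}|$ are nonincreasing, because the sets $G_t$ shrink. Also, $|G_1|$ is the least value of $s(h)$ over admissible $h$. Therefore
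$$T\Delta\le|G_1|\le\hat s.\tag{5}$$

By admissibility of the $h_t$, we have $\hat g(\mathbf x_i)=y_i$ for all $i\notin G$. So $w:=W(\hat g)$ equals $W_G(h')$. The choice of $h'$ gives
$$B_G(h')-B_G(h^*)\le q\big(s_G(h')-s_G(h^*)\big).$$
Combining this with (2), we get
$$\rho w\le(p-q)\Delta+\sqrt{4p\Delta L+8pwL}+2L.$$
Since $\Delta\le\hat s$, inequality (4) gives $(p-q)\Delta\le4\sqrt{p\Delta L}+4L$. The square root term is at most $2\sqrt{p\Delta L}+2\sqrt{wL}$, and $2\sqrt{wL}\le\rho w/2+2L/\rho$. Rearranging,
$$w\le\frac{12\sqrt{p\Delta L}}{\rho}+\frac{16L}{\rho^2}.\tag{6}$$

**Step 5: the choice of $T$.** Let $\tau=(p\hat s/(L\rho^2))^{1/3}$. Since $q\le p$, we have $T\le1+\tau$.

If $p\hat s\le256L/\rho^2$, then $\sqrt{p\Delta L}/\rho\le16L/\rho^2$, because $\Delta\le\hat s$.

Otherwise, dividing (4) by $p\hat s$ gives
$$\frac{p-q}{p}\le\frac\rho4+\frac{\rho^2}{64}\le\frac\rho2.$$
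Thus $q\ge p/2$ and $1-2q\le2\rho$, so $T\ge\tau/2$. By (5),
$$\sqrt{p\Delta L}/\rho\le L\sqrt{\tau^3/T}\le\sqrt2\,L\tau.$$

In both cases, (6) and (3) with $k=T+1$ give $mR_D(\hat g)\le C(L/\rho^2+L\tau)$. Since $L\tau\le(pmL^2/\rho^2)^{1/3}$, the theorem follows. ∎

**Proof of Remark 3.** A linear classifier $h$ equals $\operatorname{sign}c$ outside $O(h)$. If it is admissible, $I(h)$ therefore contains every sample point with the other label. So $\hat s\ge m_0$. By (4), the estimate $1-2q$ has the stated error. ∎

### A.3 Proof of Theorem 3

We use three tools.

*Geometry.* Identify $\mathbf u\in\{0,1\}^{n-1}$ with the point $(2\mathbf u-\mathbf 1,1)$ on the face $x_n=1$. For a point $\mathbf z$ on this face, $-\mathbf z$ denotes its negative in the cube, which lies on the opposite face. Given an affine function $\phi(\mathbf u)$, add a large multiple of $1-x_n$. The resulting linear classifier equals $\operatorname{sign}\phi$ on the face $x_n=1$ and equals $+1$ on the opposite face.

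*Pairs.* A $(\kappa,\eta)$-pair at $\mathbf z$ consists of mass $\kappa\eta$ on $(\mathbf z,+1)$ and mass $\kappa(1-\eta)$ on $(-\mathbf z,+1)$. After corruption, the mass on $(\mathbf z,+1)$ is $\kappa(p+\rho\eta)$.

Let $p>0$, and replace a $(\kappa,0)$-pair in a distribution by a $(\kappa,\eta)$-pair. The $\chi^2$ divergence of the new corrupted distribution from the old one is at most
$$\frac{\kappa\rho^2\eta^2}{p(1-p)}\le\frac{2\kappa\rho^2\eta^2}{p}.$$
This also bounds the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance between the two laws of $\tilde S$ satisfies
$$\mathrm{TV}\le\rho\eta\sqrt{m\kappa/p}.\tag{7}$$

*Assouad's argument.* Let $\theta$ be uniform on a product of $d$ two-element sets. Suppose that changing one coordinate changes the law of $\tilde S$ by at most $1/2$ in total variation. Any estimator $\hat\theta$ then errs in each coordinate with probability at least $1/4$. So it errs in at least $d/4$ coordinates on average.

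**(a)** Let $d=n-1$ and $\kappa=\min\{1/d,\,1/(8m\rho^2)\}$. Let $\mathbf z_0,\mathbf z_1,\dots,\mathbf z_d$ correspond to $\mathbf u=\mathbf 0$ and the unit vectors. For $\theta\in\{-1,1\}^d$ and $1\le i\le d$, put mass $\kappa/2$ on each of $(\mathbf z_i,\theta_i)$ and $(-\mathbf z_i,-\theta_i)$. Put the remaining mass on $(\mathbf z_0,+1)$. The $\mathbf z_i$ are linearly independent in $\mathbb R^n$, so this distribution is separable.

For neighbouring values of $\theta$, the corrupted distributions have Hellinger affinity $1-\kappa(1-\sqrt{1-\rho^2})\ge1-\kappa\rho^2$. The laws of $\tilde S$ thus have affinity at least $7/8$, and $\mathrm{TV}\le\sqrt{1-(7/8)^2}<1/2$.

Let $\hat\theta_i$ be the prediction at $\mathbf z_i$. Each wrong coordinate costs $\kappa/2$, so the average risk is at least $\kappa d/8$. This proves (a).

Parts (b) and (c) are trivial for $p=0$, so assume $p>0$.

**(b)** Form $d=\lfloor(n-1)/2\rfloor$ disjoint blocks of two coordinates of $\mathbf u$, with unit vectors $\mathbf e_{i1},\mathbf e_{i2}$. Put
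$$\kappa=\frac1{4d},\qquad \eta=\min\Big\{1,\ \frac12\sqrt{\frac{pd}{m\rho^2}}\Big\}.$$
For $\theta\in\{1,2\}^d$, let $D_\theta$ consist of mass $1/4$ on $(\mathbf 0,-1)$ and, in each block $i$:

- mass $\kappa$ on $(\mathbf e_{i1}+\mathbf e_{i2},-1)$;
- a $(\kappa,\eta)$-pair at $\mathbf e_{i,\theta_i}$;
- a $(\kappa,0)$-pair at $\mathbf e_{i,3-\theta_i}$.

The total mass is $1$. The function $\phi(\mathbf u)=-\frac12+\sum_i(u_{i,\theta_i}-u_{i,3-\theta_i})$ shows that $D_\theta$ is separable. Two applications of (7) show that neighbouring values of $\theta$ give $\mathrm{TV}\le2\rho\eta\sqrt{m\kappa/p}\le1/2$.

Let $f$ be the affine function returned by the rule. If exactly one $\mathbf e_{ij}$ in block $i$ is labelled $+1$, set $\hat\theta_i=j$. Otherwise set $\hat\theta_i=1$. Assign to each block a share $\kappa$ of the mass at $\mathbf 0$.

Suppose $\hat\theta_i\ne\theta_i$. If $\mathbf e_{i,\theta_i}$ is labelled $-1$, block $i$ contributes at least $\kappa\eta$ to the risk. Otherwise both $\mathbf e_{i1}$ and $\mathbf e_{i2}$ are labelled $+1$, and
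$$f(\mathbf 0)+f(\mathbf e_{i1}+\mathbf e_{i2})=f(\mathbf e_{i1})+f(\mathbf e_{i2})\ge0.$$
One of the two negative points is then misclassified, and block $i$ contributes at least $\kappa$.

The average risk is therefore at least $\kappa\eta d/4=\eta/16$. This proves (b).

**(c)** Put
$$b=\lceil\log_2m\rceil+1,\qquad d=\lfloor(n-1)/b\rfloor,\qquad \lambda=\Big(\frac{pm}{\rho^2d}\Big)^{1/3}.$$
The assumption $m\le2^{n-2}$ gives $d\ge1$, and hence $d\ge(n-1)/(2b)$. It therefore suffices to prove a lower bound of order $\min\{1,d\lambda/m\}$. If $\lambda\le\rho^{-2}$, this follows from (a).

Assume $\lambda>\rho^{-2}$, and let $K=\lfloor\lambda\rfloor$. Then
$$K\ge\lambda/2,\qquad K^2\le\lambda^3\rho^2\le m/d.$$

Form $d$ disjoint blocks of $b$ coordinates of $\mathbf u$. For each block $i$, choose distinct vectors $\mathbf z_{i1},\dots,\mathbf z_{iK}$ that vanish outside the block and equal $1$ in its first coordinate. This is possible because $2^{b-1}\ge m\ge K$.

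If $\mathbf z_{ij}$ reads $(1,a_2,\dots,a_b)$ on its block, define, in the coordinates of that block,
$$\phi_{ij}(\mathbf u)=u_1-\sum_{k\ge2:\,a_k=1}(u_1-u_k)-\sum_{k\ge2:\,a_k=0}u_k.$$
This function equals $1$ at $\mathbf z_{ij}$. It is at most $0$ at the other chosen vectors of block $i$, and it vanishes at those of the other blocks.

Set
$$\alpha=\frac1{4m},\qquad\kappa=\frac1{dK},\qquad\eta=\frac{K\alpha}{\kappa}=\frac{dK^2}{4m}.$$
Then $\eta\le1$ and $\alpha\le\kappa$. For $\theta\in\{0,1,\dots,K\}^d$, define $D_\theta$ by giving each $(i,j)$ total mass $\kappa$, as follows.

- If $j=\theta_i$, place a $(\kappa,\eta)$-pair at $\mathbf z_{ij}$.
- If $j\ne\theta_i$, place mass $\alpha$ on $(\mathbf z_{ij},-1)$ and mass $\kappa-\alpha$ on $(-\mathbf z_{ij},+1)$.

The function $-\frac12+\sum_{i:\theta_i\ne0}\phi_{i,\theta_i}$ shows that $D_\theta$ is separable. Draw the $\theta_i$ independently, taking the value $0$ with probability $1/2$ and each other value with probability $1/(2K)$.

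Fix $(i,j)$, and condition on all coordinates of $\theta$ except the $i$th. Let $P_0$ and $P_j$ be the laws of $\tilde S$ for $\theta_i=0$ and $\theta_i=j$. The two clean distributions differ only at $\pm\mathbf z_{ij}$. Compare each with the distribution that has a $(\kappa,0)$-pair there. The first comparison moves mass $\alpha$, and (7) applies to the second. Hence
$$\mathrm{TV}(P_0,P_j)\le m\alpha+\rho\eta\sqrt{\frac{m\kappa}p}=\frac14+\frac14\Big(\frac K\lambda\Big)^{3/2}\le\frac12.$$

Let $g$ be the output of the rule. The expected contribution of the point $\mathbf z_{ij}$ to its risk is at least
$$\frac12\,\alpha\,P_0\big(g(\mathbf z_{ij})=1\big)+\frac1{2K}\,K\alpha\,P_j\big(g(\mathbf z_{ij})=-1\big)\ \ge\ \frac\alpha2\big(1-\mathrm{TV}(P_0,P_j)\big)\ \ge\ \frac\alpha4.$$
Summing over the $dK$ points, the average risk is at least $dK/(16m)\ge d\lambda/(32m)$. This proves (c). ∎

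## B Details of counter examples

### B.1 Example 1

An affine function can take any two values at $x=\pm1$. For a calibrated loss, a risk minimizer therefore predicts the majority label at each point. On $D$ this gives risk $0$.

Under $\tilde D$, the positive and negative masses at $x=1$ are $(1-p)(1-\gamma)$ and $p\gamma$. At $x=-1$ they are $p(1-\gamma)$ and $(1-p)\gamma$. Since $\gamma<p<1/2$, the positive mass is larger at both points. The corrupted minimizer thus predicts $+1$ everywhere and has clean risk $\gamma$.

The example also shows that no scheme can achieve the conclusion of Theorem 1(b) for every distribution. The input $\tilde D$ could itself be a clean distribution observed without noise, and its optimal classifier differs from that of $D$.

### B.2 Example 2

Apply the noise rates $(\gamma,0)$ to $D_1$ and $(0,\gamma)$ to $D_2$. In both cases the attributes become independently flipped copies of $Y$, each with rate $\gamma$. A scheme therefore returns the same classifier $g$ for both.

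The points $(1,-1)$ and $(-1,1)$ each have mass $\gamma/2$ under both clean distributions, and $D_1$ and $D_2$ label them oppositely. Hence $R_{D_1}(g)+R_{D_2}(g)\ge\gamma$.

In particular, the Asy-In robustness of 0-1 loss for $n=2$, stated as Theorem 2 of Petety et al., fails under the convention used here that a zero score must predict a label.
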